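# The Type II Error of TopoTests: An Elementary Proof and the Role of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dłotko, Hellmer, Stettner and Topolnicki state that the type II error of their goodness-of-fit test, based on Euler characteristic curves, vanishes exponentially in the sample size $n$. Their proof replaces the finite-sample process by its Gaussian limit. We give a short elementary argument that needs no such replacement. For arbitrary bounded densities it yields the bound $e^{-cn}$ in dimensions $d\le 4$, and a stretched exponential bound in all higher dimensions. If the Gaussian replacement is granted, $e^{-cn}$ follows in every dimension. Without it, a restriction on the dimension is necessary: we show that the rate $e^{-cn}$ is false for $d\ge 17$.

## 1 Introduction

A one-sample goodness-of-fit test decides whether $n$ independent points in $\mathbb R^d$, with unknown law $G$, are compatible with a given law $F$. The *TopoTest* of [1] compares the Euler characteristic curve (ECC) of the sample with its expectation under $F$. The main theorem of that paper [1, Theorem 2.4] asserts that, at a fixed level, the probability of overlooking an alternative decays exponentially in $n$. We revisit this theorem.

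The rest of this section fixes notation and describes related work. Section 2 contains the new proof. Section 3, on which that proof does not depend, gives the counterexample in high dimensions. Section 4 records what remains open.

### 1.1 Background

#### Tools from Computational Topology

Let $\rho(\sigma)$ be the radius of the smallest ball containing a finite set $\sigma$. The Čech complex of a finite set $P\subset\mathbb R^d$ at scale $r$ consists of the nonempty $\sigma\subseteq P$ with $\rho(\sigma)\le r$. The ECC of $P$ is
$$\chi_r(P)=\sum_{\emptyset\ne\sigma\subseteq P}(-1)^{|\sigma|-1}\,\mathbf 1\{\rho(\sigma)\le r\}.$$

We say that $P$ is in *general position* if any $d+1$ or fewer of its points are affinely independent and no $d+2$ lie on a sphere. This holds almost surely for samples from a density.

Let $V_\sigma$ be the intersection of the Voronoi cells of the points of $\sigma$, and call $\sigma$ *Delaunay* if $V_\sigma\neq\emptyset$. In general position, the number $D(P)$ of Delaunay simplices satisfies
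$$|\chi_r(P)|\le D(P)\le C_d\,|P|^{\lceil d/2\rceil}.\tag{1}$$
The first inequality holds because the Čech and Alpha complexes have the same Euler characteristic [2]. The second is the asymptotic upper bound theorem, of which [3] gives a very short proof.

#### Topology of Random Geometric Complexes

Throughout, $X_n$ denotes $n$ i.i.d. points multiplied by $n^{1/d}$, which is the thermodynamic scaling. The Poisson process $\Pi_n$ has the same scaling, but a Poisson($n$) number of points. Conditioned on having $n$ points, it is distributed as $X_n$. Since $e^{-n}n^n/n!\ge 1/(e\sqrt n)$, every event $E$ satisfies
$$\mathbb P(X_n\in E)\le e\sqrt n\;\mathbb P(\Pi_n\in E).\tag{2}$$

We write $\omega_d$ for the volume of the unit ball. Positive constants $c,C$ never depend on $n$.

### 1.2 Previous Work

The only proof of the theorem known to us is the one in [1]. It combines four ingredients: the functional central limit theorem of Krebs, Roycraft and Polonik [4], the Borell–TIS inequality, a concentration inequality for non-centred Gaussian processes, and the Morse-theoretic limit theorem of Bobrowski and Mukherjee [5]. It also assumes that, for large $n$, the normalized ECC has exactly the law of its Gaussian limit [1, equation (6) and proof of Theorem 2.3]. Weak convergence does not justify this for events of exponentially small probability.

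Several of our tools are borrowed.

- Poissonization, truncation and the expansion of mean simplex counts are standard [6, 7]. Stretched exponential concentration for Betti numbers is due to Yogeshwaran, Subag and Adler [8, Theorem 4.5].
- The laws sharing a limiting ECC were identified by Vishwanath et al. [9] and by Fleckenstein and Hellmer [10].
- Lemma 2.3 combines the classical count of tangent points [11] with Edelsbrunner's mixed cells [12]. Schweinhart [13] gives related bounds on total persistence in terms of $D(P)$.
- Section 3 starts from Lenz's orthogonal circles, which Edelsbrunner and Pach [14] used to build Čech complexes with large Betti numbers.

### 1.3 Our Contributions

Theorem 2.5 bounds the actual type II error by $e^{-cn}$ for $d\le4$, and by $\exp(-cn^{2/d})$ or better for $d\geq 5$. Apart from (1), it rests on elementary convexity and the inequalities of Chebyshev, Chernoff and Hölder. It uses none of the four ingredients above and assumes nothing about the supports.

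Section 2.3 obtains $e^{-cn}$ in every dimension in two ways. One grants the Gaussian replacement, and so recovers exactly what is proved in [1]. The other is unconditional and adds one rejection rule to the test.

We do not prove the rate $e^{-cn}$ for the unmodified test in every dimension, because Theorem 3.3 shows that statement to be false.

## 2 Method

### 2.1 One-sample test

Fix $T>0$ and $\alpha\in(0,1)$. The test statistic is
$$\Delta_n=n^{-1/2}\sup_{r\in[0,T]}\big|\chi_r(X_n)-\mathbb E_F\chi_r(X_n)\big|.$$
The threshold $t_\alpha=t_\alpha(n)$ is any number with
$$\mathbb P_F(\Delta_n>t_\alpha)\le\alpha\le\mathbb P_F(\Delta_n\ge t_\alpha).$$
The test rejects above the threshold. Our results hold however ties are treated.

**Assumption 1.** The laws $F$ and $G$ have bounded densities $f$ and $g$ on $\mathbb R^d$.

Let $\Omega_j=\{y\in(\mathbb R^d)^j:\rho(\{0,y_1,\dots,y_j\})\le1\}$, and let $c_j$ be its volume, with $c_0=1$. Since $0<c_j\le(2^d\omega_d)^j$, the series
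$$\bar\chi_F(r)=\sum_{j\ge0}(-1)^j\frac{c_j\,r^{dj}}{(j+1)!}\int f^{j+1}\tag{3}$$
is an entire function of $r$. We show below that it is the limit in probability of $\chi_r(X_n)/n$ under $F$. The hypotheses of [1], Euler equivalence and its negation, concern this limit:
$$H_0:\ \bar\chi_G=\bar\chi_F\qquad\text{vs.}\qquad H_1:\ \bar\chi_G\ne\bar\chi_F .$$

*Remark.* By (3), $H_0$ says that the bounded variables $f(\mathsf X)$ and $g(\mathsf Y)$, for $\mathsf X\sim F$ and $\mathsf Y\sim G$, have the same moments, hence the same law (compare [9, 10]). This condition is used in [1, Section 3.1] as sufficient for Euler equivalence. So $H_1$ includes every alternative covered by the theorem in [1].

### 2.2 Power of the one-sample test

#### Overview

Under $H_1$ the two mean curves are at distance of order $n$. It therefore suffices to show that the acceptance band has width $o(n)$, and that a single real statistic concentrates.

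Let $S^+_r$ and $S^-_r$ count the Čech simplices of even and odd dimension, so that $\chi_r=S_r^+-S_r^-$. Split (3) by the parity of $j$ as $\bar\chi_F=s^+-s^-$.

**Lemma 2.1.** *Under $F$, both $\mathbb ES^\pm_r(X_n)/n$ and $\mathbb ES^\pm_r(\Pi_n)/n$ converge to $s^\pm(r)$, uniformly on $[0,T]$. The analogous statement holds under $G$.*

*Proof.* By a change of variables, the expected number of $j$-simplices divided by $n$ is
$$\frac{\theta_{n,j}\,r^{dj}}{(j+1)!}\int_{\Omega_j}\int_{\mathbb R^d}f(x)\prod_{i=1}^jf(x+rn^{-1/d}y_i)\,dx\,dy.\tag{4}$$
Here $\theta_{n,j}=n(n-1)\cdots(n-j)/n^{j+1}$ for $X_n$, and $\theta_{n,j}=1$ for $\Pi_n$. As $f$ is bounded and translation is continuous in $L^1$, the inner integral tends to $\int f^{j+1}$ uniformly in $r$ and $y$. Moreover, (4) is at most $C^j/(j+1)!$, so the limits may be summed over $j$. ∎

Next we localize. Tile $\mathbb R^d$ by half-open cubes $Q$ of side $2T$, ordered lexicographically. Let $Q^*$ be the block of $3^d$ cubes centred at $Q$, and let $N_Q$ be the number of points in $Q^*$.

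Under $\Pi_n$, the $N_Q$ are Poisson variables whose means $\lambda_Q$ are uniformly bounded and add up to $3^dn$. Since $\mathbb E(K^{N_Q}-1)=e^{(K-1)\lambda_Q}-1=O(\lambda_Q)$ for fixed $K>1$, we have
$$\sum_Q\mathbb E\,\psi(N_Q)=O(n)\tag{5}$$
for every $\psi\ge 0$ of at most exponential growth with $\psi(0)=0$.

A *local sum* is a statistic $\sum_Q\xi_Q$ in which $\xi_Q$ depends only on the points in $Q^*$. Reducing the indices of the cubes modulo $3$ splits it into $3^d$ subsums. Under $\Pi_n$, each subsum has independent terms. Hence, by (5),
$$|\xi_Q|\le C(2^{N_Q}-1)\ \text{ for all }Q\quad\Longrightarrow\quad\operatorname{Var}\sum_Q\xi_Q\le3^d\sum_Q\mathbb E\xi_Q^2=O(n).\tag{6}$$

Any statistic $S(P)=\sum_{\emptyset\neq\sigma\subseteq P}a(\sigma)$ with $a(\sigma)=0$ for $\rho(\sigma)>T$ is a local sum. To see this, group the simplices by the first cube they meet. This gives
$$\xi_Q=S(P_Q)-S(P_Q\setminus Q),\tag{7}$$
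where $P_Q$ is the part of $P$ in those cubes of $Q^*$ that do not precede $Q$.

#### Case $H_0$ true

**Lemma 2.2.** $t_\alpha=o(\sqrt n)$.

*Proof.* The bound (6) applies to $S_r^\pm$. For each $\varepsilon>0$, Chebyshev's inequality and (2) give
$$\mathbb P_F\big(|S^\pm_r(X_n)-\mathbb E_FS^\pm_r(\Pi_n)|>\varepsilon n\big)=O(n^{-1/2}).$$
By Lemma 2.1, $S^\pm_r(X_n)/n\to s^\pm(r)$ in probability for each $r$. These functions are monotone in $r$ and their limits are continuous. Comparison on a fine finite grid therefore makes the convergence uniform on $[0,T]$.

The means also converge uniformly, so $\Delta_n/\sqrt n\to0$ in probability under $F$. Since $\mathbb P_F(\Delta_n\ge t_\alpha)\ge\alpha$, the claim follows. ∎

#### Case $H_0$ false

At a single scale, the Euler characteristic of $k$ points can be of order $k^2$ already in $\mathbb R^3$ [14]. Averaging over the scale reduces this. The next lemma serves only to improve the exponent. With (1) in its place, the proof below works with $\gamma=\lceil d/2\rceil$, which already gives $e^{-cn}$ for $d\le2$.

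**Lemma 2.3.** *Let $d\ge2$, let $P$ be in general position, and let $B$ be a closed ball containing the $T$-neighbourhood of $P$. Then*
$$\int_0^T|\chi_r(P)|\,2r\,dr\le\operatorname{diam}(B)^2\,D(P)^{1-2/d}.$$

*Proof.* Fix a unit vector $v$ and a scale $r\in(0,T]$ different from all the $\rho(\sigma)$. For a Čech simplex $\sigma$, the set $\bigcap_{p\in\sigma}B_r(p)$ is strictly convex and has interior points. Let $y_\sigma$ be its unique highest point in direction $v$.

Suppose $|y_\sigma-p|<r$ for some $p\in P$, and take the first such $p$ in a fixed order. Adding $p$ to $\sigma$, or deleting it, leaves $y_\sigma$ unchanged, because this constraint is inactive. Such simplices therefore cancel in pairs in $\chi_r(P)$.

Every remaining $\sigma$ has $y_\sigma\in V_\sigma\cap B$, at distance exactly $r$ from its vertices. By Lagrange multipliers, $v$ is a nonnegative combination of the vectors $y_\sigma-p$, $p\in\sigma$. Thus $tv=y_\sigma-z$ for some $t>0$ and $z\in\operatorname{conv}\sigma$. In particular, $tv$ lies in the compact convex set
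$$M_\sigma=\{y-z:\ y\in V_\sigma\cap B,\ z\in\operatorname{conv}\sigma\}.$$

The face $V_\sigma$ lies in the flat orthogonal to $\sigma$ through its circumcentre. Hence $r^2=R_\sigma^2+t^2|v^\perp|^2$, where $R_\sigma$ is the circumradius and $v^\perp$ is the component of $v$ orthogonal to $\sigma$.

Write $[a_\sigma,b_\sigma]=\{t\ge0:tv\in M_\sigma\}$, with $a_\sigma=b_\sigma=0$ if this set is empty. The values of $r^2$ at which $\sigma$ remains lie in an interval of length at most $b_\sigma^2-a_\sigma^2\le(b_\sigma^d-a_\sigma^d)^{2/d}$. Summing over Delaunay simplices and applying Hölder's inequality,
$$\int_0^T|\chi_r(P)|\,2r\,dr\le D(P)^{1-2/d}\Big(\sum_\sigma(b_\sigma^d-a_\sigma^d)\Big)^{2/d}.$$
By polar coordinates, the average of the last sum over $v$ is $\sum_\sigma\operatorname{vol}(M_\sigma)/\omega_d$. It remains to bound this by $\operatorname{diam}(B)^d=\operatorname{vol}(B+B)/\omega_d$.

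By orthogonality, $M_\sigma$ has the same volume as the mixed cell $(V_\sigma\cap B)+\operatorname{relint}\operatorname{conv}\sigma$, which lies in $B+B$. So it suffices to show that the mixed cells are disjoint.

Suppose $y+z=y'+z'$ is a common point of the cells of $\sigma$ and $\sigma'$. For $p\in\sigma$ and $p'\in\sigma'$, adding $|y-p|^2\le|y-p'|^2$ and $|y'-p'|^2\le|y'-p|^2$ gives $\langle y-y',p-p'\rangle\ge0$. Hence
$$0\le\langle y-y',z-z'\rangle=-|y-y'|^2,$$
so $y=y'$ and $z=z'$. Now $\sigma\cup\sigma'$ lies on a sphere about $y$ and is therefore affinely independent. Thus $z=z'$ forces $\sigma=\sigma'$. ∎

**Lemma 2.4.** *Let $S=\sum_Q\xi_Q$ be a local sum with $|\xi_Q|\le CN_Q^\gamma$, where $\gamma\ge1$. For every $\varepsilon>0$ there is $c>0$ such that, for large $n$,*
$$\mathbb P\big(|S(\Pi_n)-\mathbb ES(\Pi_n)|\ge\varepsilon n\big)\le\exp(-cn^{1/\gamma}).$$

*Proof.* We may take $C=1$. Treating the $3^d$ subsums separately, we may also assume that the $\xi_Q$ are independent.

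Put $L=n^{1/\gamma}$, $\xi_Q'=\xi_Q\mathbf 1\{N_Q\le L\}$ and $S'=\sum_Q\xi'_Q$. Applying (5) to $e^N-1$ and to $N^{\gamma+1}$ gives
$$\mathbb P(S\ne S')=O(ne^{-L}),\qquad\mathbb E|S-S'|=O(n/L).$$

Let $\theta=\pm\eta L/n$ with $0<\eta\le1$, so that $|\theta\xi_Q'|\le N_Q$. From $e^x\le1+x+x^2e^{|x|}$ and (5),
$$\mathbb Ee^{\theta(S'-\mathbb ES')}\le\exp\Big(\theta^2\sum_Q\mathbb E\big[N_Q^{2\gamma}e^{N_Q}\big]\Big)\le e^{C'\eta^2L}.$$
Therefore $\mathbb P(|S'-\mathbb ES'|\ge\varepsilon n/2)\le2e^{-(\eta\varepsilon/2-C'\eta^2)L}$. Choose $\eta$ small. ∎

**Theorem 2.5.** *Let $\gamma=\max\{1,\lceil d/2\rceil(1-2/d)\}$. Under Assumption 1 and $H_1$, there is $c>0$ such that, for large $n$,*
$$\mathbb P_G(\Delta_n\le t_\alpha)\le\exp(-cn^{1/\gamma}).$$
*Here $\gamma=1$ for $d\le4$, and $\gamma<d/2$ for $d\ge5$.*

*Proof.* Define
$$I(P)=\int_0^T\operatorname{sgn}\big(\bar\chi_G(r)-\bar\chi_F(r)\big)\,\chi_r(P)\,2r\,dr,\qquad\delta=\int_0^T|\bar\chi_G(r)-\bar\chi_F(r)|\,2r\,dr .$$
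Distinct entire functions cannot agree on $[0,T]$, so $\delta>0$. By Lemma 2.1,
$$\mathbb E_GI(\Pi_n)-\mathbb E_FI(X_n)=\delta n+o(n).$$
If $\Delta_n\le t_\alpha$, then $|I(X_n)-\mathbb E_FI(X_n)|\le T^2\sqrt n\,t_\alpha$, which is $o(n)$ by Lemma 2.2. So, for large $n$, a type II error implies
$$|I(X_n)-\mathbb E_GI(\Pi_n)|\ge\delta n/2.\tag{8}$$

By (7), Lemma 2.3 and (1), $I$ is a local sum with $|\xi_Q|\le CN_Q^\gamma$. For $d=1$, (7) and (1) suffice. Lemma 2.4 and (2) now bound the probability of (8) by $e\sqrt n\exp(-cn^{1/\gamma})$. Decreasing $c$ absorbs the prefactor. ∎

### 2.3 The exponential rate in arbitrary dimensions

The statement derived in [1] needs only Lemmas 2.1 and 2.2.

**Corollary 2.6.** *Under Assumption 1 and $H_1$, replace the process $n^{-1/2}(\chi_r(X_n)-\mathbb E_G\chi_r(X_n))$ by a fixed centred Gaussian process $Z_r$, as in [1]. Then the type II error is at most $e^{-cn}$ for large $n$, in every dimension.*

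*Proof.* Pick $r\le T$ with $\delta_0=|\bar\chi_G(r)-\bar\chi_F(r)|>0$. For large $n$, acceptance forces $|Z_r|\ge\delta_0\sqrt n/2$. This is a tail event of a single normal variable. ∎

The replacement can be avoided by also rejecting overcrowded samples. Let $W=\sum_QN_Q^{2\gamma}$.

**Corollary 2.7.** *There is $\Lambda=\Lambda(F,T)$ with the following property, in every dimension. The test that rejects when $\Delta_n>t_\alpha$ or $W>\Lambda n$ has level at most $\alpha+O(n^{-1/2})$ under $F$. Under Assumption 1 and $H_1$, its type II error is at most $e^{-cn}$ for large $n$.*

*Proof.* By (5), choose $\Lambda$ with $\mathbb E_FW(\Pi_n)\le(\Lambda-1)n$. The level follows from (6), Chebyshev's inequality and (2).

For the type II error, delete from $I$ the terms $\xi_Q$ with $N_Q>K$. This changes $I$ by at most $CK^{-\gamma}W$. For a large constant $K$, this quantity is at most $\delta n/8$ on $\{W\le\Lambda n\}$, and so is its Poisson mean under $G$.

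By (8), acceptance then forces the truncated sum to deviate by at least $\delta n/4$ from its Poisson mean. Its terms are $O(N_Q)$, so Lemma 2.4 with exponent $1$ and (2) finish the proof. ∎

## 3 A counterexample in high dimensions

We show that $o(n/\log n)$ well-placed points can make a sample from $G$ pass the test for $F$.

### 3.1 One cluster

For a finite set $P$ put $\varphi_P(s)=\chi_{e^s}(P)-|P|$. Dilating $P$ by $e^y$ shifts $\varphi_P$ by $y$. For smooth $v:\mathbb R\to\mathbb R$ put
$$\|v\|_p=\max_{0\le i\le p}\ \sup_s\,e^{-s}|v^{(i)}(s)|.$$

**Lemma 3.1.** *For $m\in\{7,8\}$ and large $k$, there are a set $P_m\subset\mathbb R^{17}$ of $mk+1$ points and a number $A_m\ge ck^3$ such that, for all $p$ and all $v$ with $\|v\|_{p+8}<\infty$,*
$$\big\|A_m^{-1}\varphi_{P_m}*v-(-1)^{m+1}v\big\|_p\le Ck^{-1}\|v\|_{p+8}.$$
*The set has diameter $O(1)$ and mutual distances at least $2/k$. The total variation of $\varphi_{P_m}$ is $O(k^8)$. All constants are independent of $k$.*

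*Proof.* Put $\varepsilon=\tan^2(\pi/k)$, $w_*=m+\varepsilon$ and $h^2=1-2/w_*$. Inscribe a regular $k$-gon in the unit circle of each of $m$ orthogonal coordinate planes. Let $P$ consist of these $mk$ vertices and an apex $o$ of norm $h$, orthogonal to all the planes.

*Radii.* For a nonempty set $\sigma$ of polygon vertices let $w(\sigma)=\operatorname{dist}(0,\operatorname{conv}\sigma)^{-2}\in[1,\infty]$, and let $w(\emptyset)=0$. The minimum of $\sum\lambda_i^2/w_i$ over probability vectors $\lambda$ is $1/\sum w_i$. Hence $w$ is additive over the $m$ polygons.

By the minimax theorem,
$$\rho(\{x_i\})^2=\max_\lambda\Big(\sum\lambda_i|x_i|^2-\Big|\sum\lambda_ix_i\Big|^2\Big).$$
With $w=w(\sigma)$, this gives $\rho(\sigma)=a(w)$ and $\rho(\sigma\cup\{o\})=b(w)$, where $a(w)^2=1-1/w$ and
$$b(w)^2=\max_{0\le\lambda\le1}\Big(1-\lambda+\lambda h^2-\frac{(1-\lambda)^2}{w}-\lambda^2h^2\Big)=a(w)^2+\frac{(1/w-1/w_*)_+^2}{1/w+h^2}.$$
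Let $J_w$ be the indicator of $[a(w),b(w))$. It vanishes identically for $w\ge w_*$.

*The curve.* A nonempty subset of one polygon with $w<\infty$ lies in an open half circle, and $w$ depends only on its extreme vertices. In the sum $\sum(-1)^{|\sigma|}x^{w(\sigma)}$ over subsets with $w<\infty$, everything therefore cancels except the empty set, single vertices and adjacent pairs. The sum is thus $1+kx(x^\varepsilon-1)$ for one polygon, and the $m$-th power of this for all $m$ polygons.

Pairing $\sigma$ with $\sigma\cup\{o\}$ now yields
$$\chi_r(P)-|P|=-mk-\sum_{j=1}^m\binom mjk^j\,\nabla^jJ_w(r)\big|_{w=j},\tag{9}$$
where $\nabla$ is the forward difference in $w$ with step $\varepsilon$. This gives the bound on the total variation.

*The convolution.* Let $\|v\|_8\le1$, and let $V$ be a primitive of $v$. Then
$$\int J_w(e^z)v(s-z)\,dz=V(s-\log a(w))-V(s-\log b(w)).\tag{10}$$
The terms of (9) contribute to $(\varphi_P*v)(s)$ as follows.

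- The constant and the term $j=1$ add up to $mk(J_1-J_{1+\varepsilon}-1)$. This is $O(k)$ and vanishes for $r<\sin(\pi/k)$, so it contributes $O(k^2e^s)$.
- For $2\le j<m$, the $j$-th derivative of (10) in $w\in[2,m-\tfrac12]$ is $O(e^s)$, uniformly in $k$. These terms contribute $O(k^j\varepsilon^je^s)=O(e^s)$.
- The term $j=m$ equals $(-1)^{m+1}k^mJ_m$, since $J_{m+i\varepsilon}=0$ for $i\ge1$. Put $\ell=\log(b(m)/a(m))$, so that $\ell\asymp\varepsilon^2\asymp k^{-4}$. The contribution is $(-1)^{m+1}k^m\ell\,\big(v(s-\log a(m))+O(\ell e^s)\big)$.

Taking $A_m=k^m\ell$ and $P_m=P/a(m)$ proves the case $p=0$. Applying that case to the derivatives of $v$ gives the rest. ∎

### 3.2 Imitating a curve

From now on $d\ge17$ and $k=\lfloor n^{1/(5d)}\rfloor$.

**Lemma 3.2.** *Let $H_n$ be smooth functions on $[0,T+1]$ with $H_n(0)=0$, whose derivatives of each fixed order are uniformly $O(n)$. Then there are sets $Y_l\subset\mathbb R^d$ of bounded diameter, with $O(n/k^2)$ points in total, such that*
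$$\sup_{r\in[0,T]}\Big|\sum_l\big(\chi_r(Y'_l)-|Y_l|\big)-H_n(r)\Big|=o(\sqrt n).$$
*This holds uniformly over sets $Y_l'$ in general position obtained by moving each point of $Y_l$ by at most $n^{-3}$.*

*Proof. Continuous mixtures.* Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ for $s\le\log T$ and to $0$ for $s\ge\log(T+\frac12)$. Start from $u_0(s)=\zeta(s)H_n(e^s)$, which has $\|u_0\|_p=O(n)$ for each $p$. Define recursively
$$q_{i,8}=\zeta\,\|u_i\|_0\,e^s,\qquad q_{i,7}=q_{i,8}+\zeta u_i,\qquad u_{i+1}=\zeta u_i-\sum_{m=7,8}A_m^{-1}\varphi_{P_m}*q_{i,m}.$$
Both $q_{i,m}$ are nonnegative. Lemma 3.1 gives $\|u_{i+1}\|_p\le C_pk^{-1}\|u_i\|_{p+8}$, so $\|u_{3d}\|_0=O(nk^{-3d})=O(n^{2/5})$.

Put $q_m=A_m^{-1}\sum_{i<3d}q_{i,m}$. Then $0\le q_m\le Cnk^{-3}\zeta e^s$, and telescoping gives
$$\sum_m(\varphi_{P_m}*q_m)(s)=H_n(e^s)+O(n^{2/5})\qquad(s\le\log T).$$

*Discretization.* Let $U_m(y)=\int_{-\infty}^yq_m$. For each positive integer $l\le U_m(\infty)$, choose $y_{m,l}$ minimal with $U_m(y_{m,l})=l$. Our sets are the dilates $e^{y_{m,l}}P_m$. There are $O(n/k^3)$ of them, and their diameters are bounded. Moreover,
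$$\sum_l\varphi_{P_m}(s-y_{m,l})-(\varphi_{P_m}*q_m)(s)=\int\big(\lfloor U_m\rfloor-U_m\big)(s-z)\,d\varphi_{P_m}(z)=O(k^8).$$
This proves the estimate for the unperturbed sets.

*Perturbation.* For large $n$ we have $q_m\le ne^s$. So, for each $m$, the dilation factors are at least $1/n$ and are $1/n$-separated.

A smallest enclosing ball is determined by at most $d+1$ points. Hence $\rho$ takes $O(k^{d+1})$ positive values on subsets of $P_m$, each at least $1/k$. Fix $r$. For each such value, at most one dilation factor brings it within $n^{-3}$ of $r$.

The perturbation changes every radius by at most $n^{-3}$, and vertices keep radius $0$. It therefore affects $\chi_r$ for only $O(k^{d+1})$ of the sets. By (1) and (9), each of these changes by $O(k^{d+1})$. The total change is $O(k^{2d+2})=o(\sqrt n)$. ∎

### 3.3 A lower bound for the type II error

Here, and only here, we use the following result [4, Theorem 3.4]. For a continuous density on $[0,1]^d$, the process $n^{-1/2}(\chi_r(X_n)-\mathbb E\chi_r(X_n))$, $r\in[0,T]$, converges in law in the Skorokhod topology. The limit is a continuous centred Gaussian process with positive variance at every $r>0$.

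**Theorem 3.3.** *Let $d\ge17$, and let $f,g\in C^\infty(\mathbb R^d)$ be densities supported in $[0,1]^d$. For all $T>0$ and $\alpha\in(0,1)$, there is $C$ such that, for large $n$,*
$$\mathbb P_G(\Delta_n<t_\alpha)\ge\exp\big(-Cn^{1-1/(5d)}\log n\big).$$

*Proof.* Let $M=\lfloor n/k\rfloor$, and let $X'$ consist of the first $n-M$ points of $X_n$. Put
$$H_n(r)=\mathbb E_F\chi_r(X_n)-\mathbb E_G\chi_r(X')-M.$$
Then $H_n(0)=0$. Formula (4) also holds for $X'$, with $g$ in place of $f$ and another factor $\theta_{n,j}\in[0,1]$. By smoothness, the $p$-th derivative of (4) on $[0,T+1]$ is bounded by $C_p^{j+1}/(j+1)!$. So Lemma 3.2 applies to $H_n$. Add singletons to its sets until they have exactly $M$ points in total.

The positive limiting variance under $F$ gives $t_\alpha\ge\tau$ for some $\tau>0$ and all large $n$. Under $G$, consider two events for $X'$.

(i) *The inequality $\sup_{r\le T}|\chi_r(X')-\mathbb E_G\chi_r(X')|<\tau\sqrt n/2$ holds.* The set $X'$ is $X_{n-M}$ dilated by a factor at least $1$. A continuous centred Gaussian process lies in any given uniform ball about $0$ with positive probability. By the limit theorem, the probability of (i) stays bounded away from $0$.

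(ii) *There are $M$ disjoint balls of radius $R$ that avoid $X'$ and on which the rescaled density is at least $c/n$.* Here $R$ is a constant exceeding the diameters of our sets by $2T+1$. There is room for $c'n$ fixed disjoint balls with this density bound, and each avoids $X'$ with probability at least $(1-C/n)^n$. Moving one point changes the number of empty balls by at most $1$, so this number has variance $O(n)$ by the Efron–Stein inequality. Since $M=o(n)$, the probability of (ii) tends to $1$.

Condition on an $X'$ satisfying (i) and (ii). Translate each of our sets so that one of its points is the centre of its own empty ball. Assign the resulting $M$ positions to the last $M$ sample points. With probability at least $(cn^{-3d-1})^M$, each of these points falls within $n^{-3}$ of its position.

In that case the clusters are more than $2T$ from each other and from $X'$, so the ECCs add. Almost surely, and uniformly on $[0,T]$,
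$$\chi_r(X_n)=\chi_r(X')+M+H_n(r)+o(\sqrt n)=\mathbb E_F\chi_r(X_n)+\big(\chi_r(X')-\mathbb E_G\chi_r(X')\big)+o(\sqrt n).$$
By (i), $\Delta_n<\tau\le t_\alpha$. Since $M=O(n^{1-1/(5d)})$, the bound follows. ∎

*Example.* Let $f$ be a smooth density whose support is a ball in $[0,1]^d$, and let $g(x)=2^df(2x)$. Both satisfy [1, Assumption 1]. They are not Euler equivalent, because $\int g^2=2^d\int f^2$. For $d\ge17$ the type II error is nevertheless $e^{-o(n)}$.

## 4 Discussion

The power of the TopoTest follows from a law of large numbers for two monotone counts and a Chernoff bound for one integral of the ECC. No Gaussian limit is needed.

The Gaussian approximation overlooks rare dense clusters, and their effect depends on the dimension. For $d\le4$, Lemma 2.3 makes them harmless and the type II error is exponentially small. For $d\ge17$ and smooth densities on the unit cube, Theorems 2.5 and 3.3 place the error between two stretched exponentials. For $5\le d\le16$ we prove only the stretched exponential upper bound, and we do not know whether the unmodified test attains $e^{-cn}$. The test of Corollary 2.7 attains it in every dimension.
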